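# Omniscient Retraining: Forgetting $m$ Samples Costs $\sqrt m$ Swaps per Nat of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The omniscient trajectory of Peng et al. (2025) perturbs a training run, using all of its randomness, until the output carries little information about a sample. The perturbed run is virtual, and its construction uses the data distribution. We ask whether it can be a real run of the same algorithm on an edited training set, and how many edits this takes.

Let a learner have conditional mutual information $I$ on $n$ samples. On average over blocks of $m$ samples, one can swap the block for validation samples and make $O(\sqrt m\,(1+I))$ further swaps in expectation so that the new run is exactly independent of the block. The new run has the law of an ordinary run, yet returns the same model except with probability $\sqrt{2mI/n}$. The overhead does not depend on $n$, and we prove that it is optimal in both $m$ and $I$.

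For continuous outputs, the alignment between flatness and output covariance controls the error. For convex-Lipschitz-bounded problems and learners of excess risk $\epsilon\gtrsim LD/\sqrt n$, the optimal worst-case change in per-example loss with $k\sqrt m$ further swaps is $\Theta\big(\epsilon+LD/\sqrt{\min\{k,n/m\}}\big)$. This requires no stability, no optimization guarantee and no population oracle.

## 1 Introduction

Stability explains generalization by comparing two runs on neighboring training sets (Bousquet & Elisseeff, 2002). Information-theoretic bounds instead measure how much the output reveals about the data (Xu & Raginsky, 2017; Steinke & Zakynthinou, 2020). Since this information can be large even for accurate convex learners (Haghifam et al., 2023; Attias et al., 2024), it is often measured on an auxiliary output (Neu et al., 2021; Sefidgaran et al., 2025).

Peng et al. (2025) allow the auxiliary trajectory to depend on every random variable of the run. With this freedom, they recover stability arguments inside an information-theoretic bound. They move the output $W$ to $\mathbb E[W\mid Z_{-i}]$, which has no information about the sample $Z_i$. However, this point is defined through the unknown distribution, and the algorithm may never output it.

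We therefore ask: *can the omniscient trajectory be a real training run, and how far must its training set be from the original one?* For a stable learner, replacing the forgotten sample suffices. An unstable learner needs further swaps that compensate for the replacement. We show that information determines their worst-case number. This gives a converse to the reduction of Peng et al.: the conditional mutual information (CMI) bound is itself a stability bound, for a suitably chosen nearby training set.

Our contributions are: 1) a retraining that exactly forgets $m$ samples with $O(\sqrt m(1+I))$ compensating swaps; 2) a version governed by flatness; 3) a matching lower bound; and 4) the optimal trade-off between swaps and per-example loss for accurate convex learners.

## 2 Preliminary

Let $S=(Z_1,\dots,Z_n)\sim\mu^n$, and let $W\in\mathcal W$ be the output of a learner $P_{W|S}$. For a loss $\ell$, write $\mathcal L_\mu$ and $\hat{\mathcal L}_S$ for the population and empirical risks, and $\operatorname{gen}=\mathbb E[\mathcal L_\mu(W)-\hat{\mathcal L}_S(W)]$. Losses are integrable, spaces are standard Borel, and logarithms are natural. We write $\mathbb W$ for the 1-Wasserstein distance, under the Hamming metric on cubes and the Euclidean metric on $\mathbb R^d$.

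### 2.1 Supersamples and Swaps

The supersample $\tilde S=(\tilde Z_{j,\pm1})_{j\le n}$ contains $2n$ i.i.d. samples. An independent uniform $U\in\{\pm1\}^n$ selects the training set $S=(\tilde Z_{j,U_j})_j$ and the validation set $S'=(\tilde Z_{j,-U_j})_j$. A *swap* flips one coordinate of $U$.

Throughout, $n=Nm$ and $B_1,\dots,B_N$ is a partition of $[n]$ into blocks of size $m$. Let $\operatorname{dist}_b$ be the Hamming distance outside $B_b$.

### 2.2 Auxiliary Outputs

An *auxiliary output* is any random variable $Y$ jointly distributed with $(\tilde S,U,W)$. Its CMI is $I(Y;U\mid\tilde S)$. Examples are $W$ itself, its predictions on $\tilde S$, and the endpoint of any omniscient trajectory.

## 3 Proposed Omniscient Retraining

### 3.1 Analysis of Existing Ways to Forget

The oracle $\mathbb E[W\mid Z_{-i}]$ can be close to $W$ only for stable learners. Indeed, suppose a deterministic learner is within expected distance $\delta$ of some $Y$ with $I(Y;Z_i\mid Z_{-i})=0$. The run with a fresh copy of $Z_i$ has the same expected distance to $Y$. Thus replacing $Z_i$ moves the output by at most $2\delta$ in expectation.

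Further swaps do not help in general if they are chosen without seeing $U$. Let $n$ be even, let the samples be uniform bits, and let $W=Z_1Z_2+\dots+Z_{n-1}Z_n \bmod 2$. With probability $1/4$, pair $i$ and its partner pair each hold two different bits. On this event, swapping any set that contains $i$ changes $W$ by an affine function involving the partner's bit, which is uniform. So the output changes with probability at least $1/8$, although it is a single bit.

**Insight 1.** *Compensating swaps must depend on the whole training set, while leaving its distribution unchanged.*

### 3.2 Omniscient Retraining

**Definition 1.** A *retraining* for block $b$ is a random pair $(U^b,W^b)$, on an extension of the probability space, such that
$$(\tilde S,U^b,W^b)\overset{d}{=}(\tilde S,U,W)\qquad\text{and}\qquad U^b_j=-U_j\quad\text{for all }j\in B_b .$$
If there is an auxiliary output, we include a copy $Y^b$ in the equality of laws. Given one retraining per block and a pseudometric $\rho$ on $\mathcal W$, the *overhead* and *distortion* are
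$$\kappa=\frac1N\sum_b\mathbb E\operatorname{dist}_b(U,U^b),\qquad \Delta_\rho=\frac1N\sum_b\mathbb E\,\rho(W,W^b).$$

Equivalently, for each $(\tilde s,u)$, a retraining couples the run given $(\tilde S,U_{B_b})=(\tilde s,u)$ with the run given $(\tilde s,-u)$. Write $S^b$ for the training set selected by $U^b$. Taking $W$ to be the whole sequence of iterates makes $W^b$ an omniscient trajectory that the algorithm really produces on $S^b$.

**Proposition 1.** *The pair $(S^b,W^b)$ has the law of $(S,W)$ and is independent of $S_{B_b}$. If $\ell\in[0,1]$ and $|\ell(w,z)-\ell(w',z)|\le\rho(w,w')$ for all $w,w',z$, then*
$$|\operatorname{gen}|\le\Delta_\rho,\qquad \mathbb E\big(\mathcal L_\mu(W)-\hat{\mathcal L}_S(W)\big)^2\le2\Delta_\rho+\frac{m+\kappa}{n}.$$

Our main result constructs retrainings with small overhead.

**Theorem 1.** *Let $Y$ be any auxiliary output of any learner, and let $I=I(Y;U\mid\tilde S)$. There are retrainings with*
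$$\kappa\le\sqrt m\,(14+46I),\qquad \frac1N\sum_b\Pr(Y^b\ne Y)\le\sqrt{\frac{2mI}{n}}.$$
*They depend only on the conditional law of $(W,Y)$ given $(\tilde S,U)$. If $Y\in\mathbb R^d$ is integrable, they can also be chosen so that, given $(\tilde S,U_{B_b})$, the pair $(Y,Y^b)$ is a $\mathbb W$-optimal coupling of its marginals.*

For $Y=W$, the construction does not use $\mu$. With $m=1$ and the discrete metric, Proposition 1 then returns the bound $\sqrt{2I/n}$ of Steinke & Zakynthinou (2020), including its constant. For the learner in Section 3.1, fewer than 46 compensating swaps on average reduce the probability of change from at least $1/8$ to $O(n^{-1/2})$.

The theorem also covers lossy bounds. If $Y\in\mathcal W$ and $\rho\le1$, the triangle inequality gives
$$\Delta_\rho\le2\,\mathbb E\rho(W,Y)+\sqrt{2mI/n}.$$

### 3.3 Exploiting Flatness

Let $W\in\mathbb R^d$ have covariance $\Sigma$. Let $H\succeq0$ be a fixed matrix, such as the population Hessian at a minimum, and put
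$$\rho(w,w')=\|H^{1/2}(w-w')\|,\qquad s=\operatorname{tr}\big[(H^{1/2}\Sigma H^{1/2})^{1/2}\big].$$

**Theorem 2.** *For every $p>0$, there are retrainings with*
$$\kappa\le\sqrt m\,(14+23p),\qquad \Delta_\rho\le s\left(\frac2{\sqrt p}+\sqrt{\frac{2\pi m}{n}}\right).$$

The quantity $s$ is small when the output varies mainly along flat directions, which is the alignment identified by Peng et al. Such a learner forgets cheaply even when its own CMI is maximal.

### 3.4 Discussion and Comparison

Small information is known to make the *laws of the outputs* close (Bassily et al., 2018; Rodríguez-Gálvez et al., 2021). These results do not control the distance between the training sets. Applying the transportation inequality of Marton (1986) to the posteriors gives overhead $O(\sqrt{nI})$. Theorem 1 removes the dependence on $n$. Its proof establishes an averaged form of the coupling independence studied for spin systems (Chen & Zhang, 2023), assuming only an entropy bound.

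The closest technical work is Nguyen-Cung & Nguyen (2026). They remove a logarithm from the stability inequality of Bousquet et al. (2020) by counting fixed points of a random map, and we borrow that idea. Combined with our duality argument, their inequality would give overhead $O(m(1+I))$, because it charges each block its worst-case effect $m$. We weight the fixed points as in de Caen's inequality (de Caen, 1997). This charges each block only its typical effect $\sqrt m$.

The functional $\operatorname{tr}\Sigma^{1/2}$ appears in generalization bounds of Liu (2025). Our proof of Theorem 2 uses the contraction argument of Maurer (2016).

## 4 Tightness Study

**Theorem 3.** *There is a universal constant $K_0$ with the following property. Let $\mu$ be atomless, let $K_0\le K\le e^{N/32}$, and let $w_1,\dots,w_K\in\mathcal W$ be distinct. There is a deterministic, permutation-invariant learner with outputs in $\{w_1,\dots,w_K\}$ whose retrainings all satisfy*
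$$\frac1N\sum_b\Pr(W^b\neq W)\le\frac1{200}\quad\Longrightarrow\quad\kappa\ge\frac{\sqrt m\,\log K}{1000}.$$

This learner has CMI at most $\log K$. Hence, for universal constants $I_0,c>0$ and all $I_0\le I\le cn/m$, the worst-case overhead needed to preserve the output with probability $0.995$, among learners of CMI at most $I$, is
$$\Theta(\sqrt m\,I).$$

The learner finds a random feature with empirical mean of order $m^{-1/2}$ and reports its color, out of $K$ colors. Forgetting $m$ samples forces the feature to change with constant probability. The nearest other feature of the same color is of order $\sqrt m\log K$ swaps away. Rare random features also underlie the lower bound of Dewasurendra (2026) for tails of stable algorithms.

## 5 Extensions

In a convex-Lipschitz-bounded (CLB) problem, $\mathcal W\subset\mathbb R^d$ is compact and convex with diameter at most $D$, and each $\ell(\cdot,z)$ is convex and $L$-Lipschitz. Peng et al. propose that accurate learners are close to oracle learners that memorize little. Their result for general learners compares averaged losses and assumes a small optimization error. We use the stronger per-example distance
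$$\rho_\mu(w,w')=\mathbb E_{Z\sim\mu}|\ell(w,Z)-\ell(w',Z)|,$$
and remove both the oracle and the optimization assumption.

**Theorem 4.** *Let $k\ge1$ and $k'=\min\{k,n/m\}$.*

*(a) For every CLB problem, every $\mu$, and every learner with $\mathbb E\mathcal L_\mu(W)-\min\mathcal L_\mu\le\epsilon$, there are retrainings with*
$$\kappa\le k\sqrt m,\qquad\Delta_{\rho_\mu}\le8\epsilon+\frac{46LD}{\sqrt{k'}}.$$
*Given $\epsilon$, they access $\mu$ only through $\tilde S$ and $\lceil k'\rceil$ further samples.*

*(b) Suppose $41LD/\sqrt n\le\epsilon\le LD$. There are a CLB problem, a deterministic learner of expected excess risk at most $\epsilon$ under every distribution, and a distribution $\mu$, such that all retrainings with $\kappa\le k\sqrt m$ satisfy*
$$\Delta_{\rho_\mu}\ge c\left(\epsilon+\frac{LD}{\sqrt{k'}}\right),$$
*where $c>0$ is universal.*

Take $m=1$ and $\epsilon\asymp LD/\sqrt n$. With $k=1$, part (b) and Section 3.1 show that $\mathbb E[W\mid Z_{-i}]$ can be at distance $\Omega(LD)$ from an optimally accurate learner. With $k=n$, part (a) gives every such learner real runs that are independent of $Z_i$ and are at average distance $O(LD/\sqrt n)$.

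## 6 Conclusion and Limitation

An omniscient trajectory can be a real training run. In the worst case, forgetting $m$ samples this way costs order $\sqrt m$ compensating swaps per nat of CMI.

Our couplings are not computationally efficient, and we report no experiments. The guarantees hold in expectation and on average over blocks. For randomized learners, the seed is coupled together with the data; keeping a seed $V$ fixed requires $I(Y;U\mid\tilde S,V)$ in place of $I$. Finally, the forgotten block is hidden from an observer of $(S^b,W^b)$, but need not be hidden from one who also knows the other original samples. The guarantee therefore differs from that of machine unlearning (Ullah et al., 2021).

## A Technical Lemmas

Let $\upsilon$ denote the uniform measure on a cube, and put $\eta(\nu)=\mathrm{KL}(\nu\|\upsilon)$. We use three standard facts on $\{\pm1\}^r$ (Boucheron et al., 2013).

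- **Change of measure.** $\mathbb E_\nu f\le\eta(\nu)+\log\mathbb E_\upsilon e^f$.
- **Bounded differences.** If $f$ is $c$-Lipschitz and $\mathbb E_\upsilon f=0$, then $\mathbb E_\upsilon e^{tf}\le e^{t^2c^2r/8}$.
- **Marton's inequality.** $\mathbb W(\nu,\upsilon)^2\le r\,\eta(\nu)/2$.

We also use Kantorovich–Rubinstein duality and measurable selection of optimal couplings (Villani, 2009, Chapter 5).

For $x\in\{\pm1\}^n$, let $\sigma_b(x)$ be its first coordinate in $B_b$, let $v_b(x)=\sigma_b(x)\,x_{B_b}$, and let $x_{-b}$ be its restriction outside $B_b$. Flipping block $b$ changes $\sigma_b$ and preserves $v_b$. Under $\upsilon$, the $\sigma_b$ are i.i.d. uniform signs, independent of $(v_b)_b$. For $T\subseteq[N]$, let $x^T$ be $x$ with the blocks in $T$ flipped.

The first lemma is a weighted form of the fixed-point count of Nguyen-Cung & Nguyen (2026). It has no Lipschitz assumption.

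**Lemma 1.** *For any $a_1,\dots,a_N:\{\pm1\}^n\to[-\frac12,\frac12]$, put*
$$F(x)=\prod_b\big(1+\sigma_b(x)a_b(x)\big),\qquad\Psi(x)=\sum_{T\subseteq[N]}\ \prod_{b\in T}2\,|a_b(x)-a_b(x^T)|.$$
*Then $\mathbb E_\upsilon[F/\Psi]\le1$.*

*Proof.* Fix an orbit of the block flips, which has $2^N$ points. Draw independent $\tau_1,\dots,\tau_N$ uniformly from $[-1,1]$. Let $E_x$ be the event that, for every $b$, we have $\sigma_b(x)=1$ exactly when $\tau_b<a_b(x)$. Then $\Pr(E_x)=2^{-N}F(x)$. Let $M$ count the points $x$ of the orbit for which $E_x$ holds.

Given $E_x$, the $\tau_b$ are independent and uniform on intervals of length at least $1/2$. For $E_{x^T}$ to hold too, $\tau_b$ must lie between $a_b(x)$ and $a_b(x^T)$ for every $b\in T$. Hence $\mathbb E[M\mid E_x]\le\Psi(x)$. By Jensen's inequality,
$$1\ge\Pr(M\ge1)=\sum_x\Pr(E_x)\,\mathbb E[1/M\mid E_x]\ge2^{-N}\sum_x\frac{F(x)}{\Psi(x)}.$$
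Average over the orbits. ∎

**Lemma 2.** *Suppose each $g_b$ is a function of $(v_b,x_{-b})$ which, for every fixed $v_b$, is 1-Lipschitz in $x_{-b}$ and has mean zero under $\upsilon$. Then every $\nu$ satisfies*
$$\frac1N\sum_b\mathbb E_\nu[\sigma_bg_b]\le\sqrt m\,\big(20.1\,\eta(\nu)+7\big).$$

*Proof.* Write $\eta=\eta(\nu)$ and $\lambda=1/(10N\sqrt m)$. Apply Lemma 1 to $a_b=\operatorname{clip}(\lambda g_b)$, where clip is the projection onto $[-\frac12,\frac12]$.

We first bound $\mathbb E_\upsilon\Psi$. Let $|T|=k\ge1$ and $b\in T$, and put $X=g_b(x)-g_b(x^T)$. Condition on all coordinates outside the blocks in $T\setminus\{b\}$. We have $g_b(x^T)=g_b(x^{T\setminus\{b\}})$, and flipping preserves $\upsilon$, so $X$ has conditional mean zero. It is a 2-Lipschitz function of at most $km$ free bits. Therefore $\mathbb E_\upsilon e^{tX}\le e^{t^2km/2}$.

Using $|X|^k\le(k/et)^ke^{t|X|}$ with $t=m^{-1/2}$ gives
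$$\mathbb E_\upsilon|X|^k\le2\big(k\sqrt{m/e}\big)^k.$$
Clipping is 1-Lipschitz. So Hölder's inequality, $\binom Nk\le(eN/k)^k$ and $\sqrt e/5<1/3$ yield
$$\mathbb E_\upsilon\Psi\le1+2\sum_{k\ge1}\Big(\frac{eN}k\Big)^k\big(2\lambda k\sqrt{m/e}\big)^k=1+2\sum_{k\ge1}\Big(\frac{\sqrt e}5\Big)^k\le2.$$
Changing measure twice, we obtain
$$\mathbb E_\nu\log F=\mathbb E_\nu\log(F/\Psi)+\mathbb E_\nu\log\Psi\le2\eta+\log2.\tag{1}$$

Next, let $\gamma$ be an independent standard Gaussian. Bounded differences gives
$$\mathbb E_\upsilon e^{g_b^2/n}=\mathbb E\,e^{\gamma g_b\sqrt{2/n}}\le\mathbb E\,e^{\gamma^2/4}=\sqrt2,$$
so $\mathbb E_\nu g_b^2\le n(\eta+\frac12\log2)$.

Finally, $u-u^2\le\log(1+\operatorname{clip}u)$ for all real $u$. This is standard for $|u|\le\frac12$. For $u>\frac12$ the left side is at most $\frac14$, and for $u<-\frac12$ it is at most $-\frac34$. Take $u=\lambda\sigma_bg_b$ and sum over $b$. By (1) and $\lambda^2Nn=1/100$,
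$$\lambda\sum_b\mathbb E_\nu[\sigma_bg_b]\le2.01\,\eta+1.005\log2.$$
Divide by $\lambda N$. ∎

## B Proofs and Details for Sec. 3

### B.1 Proof of Proposition 1

The validation set selected by $U^b$ holds $S_{B_b}$ in block $b$. Hence $(S^b,W^b,S_{B_b})$ has the law of $(S,W,S'_{B_b})$, which proves the first claim. It follows that
$$\operatorname{gen}=\frac1N\sum_b\mathbb E\big[\hat{\mathcal L}_{S_{B_b}}(W^b)-\hat{\mathcal L}_{S_{B_b}}(W)\big],$$
so $|\operatorname{gen}|\le\Delta_\rho$.

Put $G_b=\hat{\mathcal L}_{S'_{B_b}}(W)-\hat{\mathcal L}_{S_{B_b}}(W)$ and $G=\frac1N\sum_bG_b$. Let $G_b^b$ and $G^b$ be the same quantities for retraining $b$. All lie in $[-1,1]$, and
$$|G_b+G_b^b|\le2\rho(W,W^b),\qquad|G-G^b|\le2\rho(W,W^b)+\frac2n\big(m+\operatorname{dist}_b(U,U^b)\big).$$
Equality of laws gives
$$2\,\mathbb E[G_bG]=\mathbb E\big[(G_b+G^b_b)G+G_b^b(G^b-G)\big].$$
Averaging over $b$ gives $\mathbb EG^2\le2\Delta_\rho+(m+\kappa)/n$. The generalization gap equals $\mathbb E[G\mid S,W]$, so Jensen's inequality finishes the proof. ∎

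### B.2 Proof of Theorem 1

Condition on $\tilde S$, and average over it at the end. Let $\nu_y$ be the law of $U$ given $Y=y$. The overall mean of $\eta(\nu_Y)$ is $I$.

**Construction.** Fix $b$ and a value $v$ of $v_b(U)$. Put $\theta=\theta_b(y,v)=\mathbb E[\sigma_b\mid Y=y,v_b=v]$. Let $\nu^\pm_{y,v}$ be the law of $U_{-b}$ given $Y=y$, $v_b=v$ and $\sigma_b=\pm1$, chosen arbitrarily when this condition is null. Since $\sigma_b$ is uniform and independent of $v_b$, the law of $(Y,U_{-b})$ given $v_b=v$ and $\sigma_b=\pm1$ is
$$(1\pm\theta)\,P(dy\mid v)\,\nu^\pm_{y,v}(dx).$$
We couple these two laws in two parts.

1. On the common mass $(1-|\theta|)P(dy\mid v)$, give both sides the same $y$, and couple $\nu^+_{y,v}$ with $\nu^-_{y,v}$ optimally.
2. The remainders $2\max(\pm\theta,0)P(dy\mid v)$ both have mass $\mathbb E[|\theta|\mid v]$. Couple them in any way. Given the resulting $(y,y')$, couple $\nu^+_{y,v}$ with $\nu^-_{y',v}$ optimally.

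On each side, draw $W$ from its conditional law given $(\tilde S,U,Y)$. Choose $v$ uniformly, and use a fair coin to decide which side is the original run. Both sides then have the required law. Conditioning on the original side gives the retraining kernel, which uses only the conditional law named in the theorem.

For Euclidean $Y$, couple the remainders optimally. By duality, $\mathbb W$ depends only on the difference of two measures, so the whole coupling of the $Y$'s is optimal.

**Probability of change.** Fix $y$, put $\eta=\eta(\nu_y)$, and let $\mathbb E_y$ denote expectation under $\nu_y$. Pinsker's inequality and the chain rule bound $\mathbb E_y\theta_b^2$ by twice the relative entropy of the $B_b$-marginal of $\nu_y$. These relative entropies sum to at most $\eta$, because $\upsilon$ is a product measure. Thus
$$\frac1N\sum_b\mathbb E_y\theta_b^2\le\frac{2\eta}N.\tag{2}$$
Since $\Pr(Y^b\neq Y)\le\mathbb E|\theta_b|$, Cauchy–Schwarz gives the claimed bound.

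**Overhead.** Put $h_b(y,v)=\mathbb W(\nu_{y,v}^{\operatorname{sgn}\theta},\upsilon)$, taking the sign $+$ when $\theta=0$. By the triangle inequality through $\upsilon$, part 2 costs at most $2\,\mathbb E[|\theta_b|h_b]$.

For part 1, fix $y$. For each $v$, choose a 1-Lipschitz function $g_b(v,\cdot)$ attaining the dual of $\mathbb W(\nu^+_{y,v},\nu^-_{y,v})$, and center it under $\upsilon$. Let $e_\pm$ be its means under $\nu^\pm_{y,v}$. Then $|e_{\operatorname{sgn}\theta}|\le h_b$, and
$$
\begin{aligned}
(1-|\theta|)(e_+-e_-)&=(1+\theta)e_+-(1-\theta)e_--2\theta\,e_{\operatorname{sgn}\theta}\\
&\le2\,\mathbb E_y[\sigma_bg_b\mid v]+2|\theta|h_b.
\end{aligned}
$$
The total cost charged to $y$, averaged over blocks, is therefore at most
$$\frac2N\sum_b\mathbb E_y[\sigma_bg_b]+\frac4N\sum_b\mathbb E_y\big[|\theta_b|h_b\big].\tag{3}$$

The sign $\operatorname{sgn}\theta$ has conditional probability at least $1/2$. Marton's inequality and the chain rule give
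$$\mathbb E_yh_b^2\le n\,\mathbb E_y\Big[\tfrac{1+\theta}2\,\eta(\nu^+_{y,v})+\tfrac{1-\theta}2\,\eta(\nu^-_{y,v})\Big]\le n\eta.$$
With (2) and Cauchy–Schwarz, the second term of (3) is at most $4\sqrt{2m}\,\eta$. Lemma 2 bounds the first by $\sqrt m(40.2\eta+14)$. Their sum is at most $\sqrt m(46\eta+14)$. Average over $y$ and $\tilde S$. ∎

### B.3 Proof of Theorem 2

If $s=0$, flip only the block and rerun the learner. Otherwise let $X=H^{1/2}(W-\mathbb EW)$. Work on the range of its covariance, in a basis where that covariance is $\operatorname{diag}(s_j^2)$ with $s_j>0$. Then $\sum_js_j=s$.

Take $Y=X+\xi$, with independent $\xi\sim\mathcal N(0,\operatorname{diag}(ss_j/p))$. Then $\mathbb E\|\xi\|\le s/\sqrt p$, and
$$I(Y;U\mid\tilde S)\le I(Y;X)\le\frac12\sum_j\frac{s_j^2\,p}{ss_j}=\frac p2.$$
Theorem 1 gives the overhead bound, with optimally coupled $Y$'s. Adding the same independent noise to two laws does not increase their Wasserstein distance. Hence
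$$\Delta_\rho\le\frac{2s}{\sqrt p}+\frac1N\sum_b\mathbb E\,\mathbb W\big(P_{X|\tilde S,v_b,\sigma_b=1},\,P_{X|\tilde S,v_b,\sigma_b=-1}\big).\tag{4}$$

Fix $\tilde S$. By duality, the sum in (4) is $2\,\mathbb E\sum_b\sigma_bf_b(X)$ for 1-Lipschitz functions $f_b$ depending on $v_b$. Put $\alpha=\sqrt{\pi N/2}$ and $u(x)=\frac\alpha2\sum_jx_j^2/s_j$. Then
$$\sum_b\sigma_bf_b(X)\le u(X)+\sup_x\Big[\sum_b\sigma_bf_b(x)-u(x)\Big].\tag{5}$$

We now use the contraction step of Maurer (2016). Let $\gamma\sim\mathcal N(0,\frac\pi2\mathrm{Id})$, so that $\mathbb E|\langle\gamma,x\rangle|=\|x\|$. For 1-Lipschitz $f$ and any $h$ for which the suprema are finite,
$$
\begin{aligned}
\mathbb E_\sigma\sup_x[h(x)+\sigma f(x)]&=\tfrac12\sup_{x,x'}\big[h(x)+h(x')+f(x)-f(x')\big]\\
&\le\tfrac12\,\mathbb E\sup_{x,x'}\big[h(x)+h(x')+|\langle\gamma,x-x'\rangle|\big]\\
&=\mathbb E\sup_x[h(x)+\langle\gamma,x\rangle].
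\end{aligned}
$$
The last equality uses the symmetry in $(x,x')$ and the symmetry of $\gamma$.

Given $(v_b)_b$, apply this step to each of the $N$ signs. With $\gamma'$ standard Gaussian, the expected supremum in (5) is at most
$$\mathbb E\sup_x[\alpha\langle\gamma',x\rangle-u(x)]=\alpha s/2.$$
After averaging over $\tilde S$, we also have $\mathbb Eu(X)=\alpha s/2$. So the last term of (4) is at most $2\alpha s/N=s\sqrt{2\pi/N}$. ∎

## C Proofs and Details for Sec. 4

**The learner.** Put $t=n/(4\sqrt m)$, so that $t\ge8\sqrt m\log K$. Let $q>0$ be the probability that a sum of $n$ uniform signs lies in $[t,2t]$. Hoeffding's inequality gives $q\le e^{-N/32}\le1/K$. Thus $M=\lceil10/(Kq)\rceil$ satisfies $10\le KMq\le11$.

Since $\mu$ is atomless, there are features $\phi_a(z)$, for $a\in[K]\times[M]$, that are independent uniform signs under $\mu$. The first coordinate of $a$ is its color. Put $X_a=\sum_j\phi_a(Z_j)$, and let $A$ be the first index with $X_a\in[t,2t]$. The learner outputs $w_{\operatorname{color}(A)}$. If no index qualifies, it sets $A=0$, with $\phi_0\equiv0$, and outputs $w_1$. This has probability at most $e^{-10}$.

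Fix a block $B=B_b$ and a retraining, and let $A'$ be the index selected on $S^b$. On the original data, put $J_a=\sum_{j\in B}\phi_a(Z_j)$ and $O_a=X_a-J_a$.

**The feature must change.** Given all the $X_a$, with $A\neq0$, the signs $\phi_A(Z_j)$ are exchangeable. So $J_A$ is a sum of $m$ draws without replacement. Its conditional mean lies in $[\sqrt m/4,\sqrt m/2]$, and its conditional variance is at most $m$. Hence
$$\mathbb EJ_A\ge(1-e^{-10})\sqrt m/4,\qquad\mathbb EJ_A^2\le5m/4.$$
On the other hand, $A'$ is independent of $S_B$, so $\mathbb EJ_{A'}=0$ and $\mathbb EJ_{A'}^2\le m$. Cauchy–Schwarz applied to $(J_A-J_{A'})\mathbf 1\{A\neq A'\}$ gives
$$\Pr(A\ne A')\ge\left(\frac{1-e^{-10}}{4(1+\sqrt{5/4})}\right)^2>\frac1{75}.\tag{6}$$

**Features of one color are far apart.** Let $k=\sqrt m\log K/5$ and $r=50\sqrt m+2k$. Call $a$ *near* if $O_a\in[t-r,2t+r]$. Let $l$ be the least even integer with $l\ge r+2\sqrt m$. For large $K_0$,
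$$l\le\sqrt m\,(54+0.4\log K)\le t.$$
For fixed $a$, the sum $J_a$ is independent of $O_a$, and $|J_a|\le2\sqrt m$ with probability at least $3/4$. Therefore
$$\Pr(a\text{ is near})\le\tfrac43\Pr\big(X_a\in[t-l,2t+l]\big).$$

This interval is covered by the translates of $[t,2t]$ by $-l$, $0$ and $l$. The last two have probability at most $q$ each. For lattice points $0\le x\le2t$,
$$\frac{\Pr(X_a=x-2)}{\Pr(X_a=x)}=\frac{n+x}{n-x+2}\le\frac{1+1/(2\sqrt m)}{1-1/(2\sqrt m)}\le e^{1.1/\sqrt m}.$$
So the first translate has probability at most $e^{0.55l/\sqrt m}q$. It follows that $\Pr(a\text{ is near})\le4e^{30}K^{0.22}q$.

Distinct features are independent. For large $K_0$, the probability that two near features share a color is thus at most
$$KM^2\big(4e^{30}K^{0.22}q\big)^2\le1936\,e^{60}K^{-0.56}\le10^{-3}.\tag{7}$$

**Conclusion.** Except with probability $2e^{-10}+10^{-3}$, each run selects a nonzero index whose sum over that run's block $B$ is at most $50\sqrt m$ in absolute value. This follows from $\mathbb EJ_A^2\le5m/4$ and equality of laws.

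Suppose in addition that $A\ne A'$, $W=W^b$ and $\operatorname{dist}_b(U,U^b)\le k$. Each swap changes an outside sum by at most 2. So $A$ and $A'$ are two near features of one color. By (6) and (7),
$$\Pr(W^b\ne W)+\Pr\big(\operatorname{dist}_b(U,U^b)>k\big)\ge\frac1{75}-2e^{-10}-\frac2{1000}>\frac1{100}.$$
Averaging over blocks gives $\kappa\ge k/200$ under the hypothesis of Theorem 3. ∎

## D Proofs and Details for Sec. 5

### D.1 Proof of Theorem 4(a)

If $k<56$, flip only the block and rerun the learner. Then $\kappa=0$ and $\Delta_{\rho_\mu}\le LD$. Assume now that $k\ge56$.

**Linearization.** We linearize at a population minimizer $w^*$, as in Carmon et al. (2024). Extend each loss to a convex $L$-Lipschitz function on $\mathbb R^d$ by infimal convolution with $L\|\cdot\|$. For such functions, the subdifferential of the expectation is the expectation of the subdifferential (Bertsekas, 1973). So there are measurable subgradients $g_z$ at $w^*$ with $\|g_z\|\le L$ and $\langle\mathbb Eg_Z,w-w^*\rangle\ge0$ on $\mathcal W$.

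For a distribution $P$, put
$$r_P(w)=\mathbb E_{Z\sim P}\big[\ell(w,Z)-\ell(w^*,Z)-\langle g_Z,w-w^*\rangle\big],\qquad\psi_P(x)=\mathbb E_{Z\sim P}|\langle g_Z,x\rangle|.$$
The integrand of $r_P$ is nonnegative. Hence
$$|\rho_P(w,w')-\psi_P(w-w')|\le r_P(w)+r_P(w'),\qquad\mathbb Er_\mu(W)\le\epsilon.\tag{8}$$

**A retraining that uses $\mu$.** Let $H=\mathbb E[g_Zg_Z^\top]$. Then $\psi_\mu(x)\le\|H^{1/2}x\|$ and $s\le\sqrt{\operatorname{tr}H\operatorname{tr}\Sigma}\le LD$. Apply Theorem 2 with $p=k/92$. By (8), the resulting retrainings satisfy
$$\kappa\le\frac{k\sqrt m}2,\qquad\Delta_{\rho_\mu}\le\delta:=2\epsilon+\frac{22LD}{\sqrt{k'}}.\tag{9}$$

**Removing $\mu$.** Let $\hat\mu$ be the empirical measure of $\lceil k'\rceil$ further independent samples, and put $\beta=2\delta/(k\sqrt m)$. Given $(\tilde S,U_{B_b},\hat\mu)$, couple the two conditional laws of the run optimally for the cost $\rho_{\hat\mu}+\beta\operatorname{dist}_b$. Neither these laws nor the cost involves $\mu$. The cost is continuous on a compact space, so a measurable minimizer exists.

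The retrainings in (9), drawn independently of $\hat\mu$, are feasible for this problem. Thus the optimal ones satisfy $\Delta_{\rho_{\hat\mu}}+\beta\kappa\le2\delta$. In particular, $\kappa\le k\sqrt m$.

Each of $W$ and $W^b$ is separately independent of $\hat\mu$. So $\mathbb Er_{\hat\mu}(W)$ and $\mathbb Er_{\hat\mu}(W^b)$ are at most $\epsilon$. Symmetrization and scalar contraction give
$$\mathbb E\sup_{\|x\|\le D}\big(\psi_\mu(x)-\psi_{\hat\mu}(x)\big)\le\frac{2LD}{\sqrt{k'}}.$$
Applying (8) to both $\mu$ and $\hat\mu$, we conclude that
$$\Delta_{\rho_\mu}\le2\delta+4\epsilon+\frac{2LD}{\sqrt{k'}}=8\epsilon+\frac{46LD}{\sqrt{k'}}.\qquad∎$$

### D.2 Proof of Theorem 4(b)

By scaling, take $L=1$ and $D=2$. It suffices to obtain each term from a separate example. Below, $c$ denotes a positive universal constant that may change.

**The term $\epsilon$.** Let $d=10\cdot2^n$, let $\mathcal W$ be the unit ball, and let $\ell(w,z)=\max\{0,\max_az_aw_a\}$ for $z\in\{0,1\}^d$. The learner outputs $(\epsilon/2)e_A$, where $A$ is the first coordinate equal to 1 in all samples, or $A=1$ if there is none. Its excess risk is always at most $\epsilon$.

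Let $\mu$ be uniform and $j\in B_b$. Then $Z_{j,A}=1$ with probability at least $1-e^{-10}$. The retrained index $A'$ is independent of $Z_j$, so $Z_{j,A'}=1$ with probability $1/2$. Hence $\Pr(A\neq A')\ge0.49$. Distinct outputs are at distance $\epsilon/4$, so $\Delta_{\rho_\mu}\ge c\epsilon$.

**The term $N^{-1/2}$.** Let $\ell(w,z)=-wz$ on $[-1,1]\times\{\pm1\}$, and let $W=\operatorname{sgn}\sum_jZ_j$, with $\operatorname{sgn}0=0$. This empirical minimizer has expected excess risk at most $2/\sqrt n$ under every distribution.

Let $\mu$ be uniform, and let $J$ and $O$ be the sums inside and outside $B_b$. Since $W^b$ is independent of $J$,
$$\mathbb E|W-W^b|\ge\mathbb E[\operatorname{sgn}(J)W]\ge\tfrac12\Pr(J\ne0,\ |O|\le|J|).$$
Put $a=\max\{1,\sqrt m/2\}$. The Paley–Zygmund inequality gives $\Pr(|J|\ge a)\ge c$. The law of $O$ is symmetric and unimodal on a lattice of step 2, with mass at least $3/4$ in $[-2\sqrt n,2\sqrt n]$. So $\Pr(|O|\le a)\ge ca/\sqrt n$, and $\Delta_{\rho_\mu}\ge c/\sqrt N$.

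**The term $k^{-1/2}$.** Let $d=\lceil C_0k\rceil$ and $K=\lfloor e^{d/8}\rfloor$, with the universal constant $C_0$ chosen so that $K\ge K_0$ and $\log K>1000k$. If $d>N/4$, then $k'\ge cN$, and the previous example suffices. Otherwise $k'=k$ and $K\le e^{N/32}$.

Let $\mathcal W=[-d^{-1/2},d^{-1/2}]^d$ and $\ell(w,(x,u))=\langle w,x\rangle$, where $x\in\{\pm e_1,\dots,\pm e_d\}$ and $u\in[0,1]$. Let $\mu$ be uniform, which makes it atomless. The Gilbert–Varshamov bound gives $K$ vertices of $\mathcal W$ that pairwise differ in at least $d/4$ coordinates. Their $\rho_\mu$-distances are at least $1/(2\sqrt d)$. Let $\mathcal A_0$ be the learner of Theorem 3 for these vertices.

Let $\bar x$ be the empirical mean of $x$. Our learner outputs $\mathcal A_0(S)$ if $\|\bar x\|\le40/\sqrt n$, and an empirical minimizer otherwise. Under every distribution, its expected excess risk is at most
$$\frac{80}{\sqrt n}+2\,\mathbb E\|\bar x-\mathbb E\bar x\|\le\frac{82}{\sqrt n}\le\epsilon.$$
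Under $\mu$, it uses $\mathcal A_0$ except with probability $1/1600$.

Any retraining of this learner induces the retraining $(U^b,\mathcal A_0(S^b))$ of $\mathcal A_0$, with the same overhead. Suppose $\kappa\le k\sqrt m$. Theorem 3 then gives $\mathcal A_0(S^b)\neq\mathcal A_0(S)$ with average probability above $1/200$. Therefore
$$\Delta_{\rho_\mu}\ge\Big(\frac1{200}-\frac2{1600}\Big)\frac1{2\sqrt d}\ge\frac c{\sqrt k}.\qquad∎$$
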